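# Clustering from Pairwise Labels with Unknown Distributions: Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study clustering from general pairwise labels when the label distributions are unknown. There are $n$ nodes in $r$ clusters of size about $K=n/r$, and the labels take $m$ values. Let $\Delta$ be the triangle discrimination between the in-cluster and cross-cluster distributions. We give a polynomial-time algorithm that recovers the clusters whenever
$$\Delta\gtrsim \frac{n\log n}{K^2}+\frac{\sqrt m\,r^{4/3}\log^4 n}{n},$$
and a lower bound for low-degree estimators that matches this condition up to logarithmic factors. Thus about $r^{4/3}$ labels can be handled at no extra cost. The algorithm learns the label weights from triangles before it has found any cluster. We also determine the statistical threshold up to a universal constant, for all $n$, $K$ and $m$. It has three regimes. For two clusters in a time-varying graph with arbitrary unknown dynamics, recovery is possible with up to $\frac52\log_2 n$ snapshots, and our efficient algorithm handles up to $2\log_2 n$.

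**Keywords:** graph clustering, pairwise labels, unknown distributions, tensor methods, computational lower bounds, time-varying graphs

## 1. Introduction

Network data often attach a *label* to each pair of nodes, such as a category, a list of attributes or a history of interactions. Lim, Chen and Xu (2017) developed a theory of clustering from such data. In their model, labels follow a distribution $\mu$ inside clusters and a distribution $\nu$ across clusters. They convert each label to a weight and solve a convex program. This recovers clusters of size $K$ when the triangle discrimination
$$\Delta=\sum_{l}\frac{(\mu(l)-\nu(l))^2}{\mu(l)+\nu(l)}$$
exceeds a constant multiple of $n\log n/K^2$. The number of labels plays no role.

The weights, however, are computed from $\mu$ and $\nu$. Approximate weights suffice, but they must come from somewhere, and in the real-data experiments of that paper they are estimated from training pairs. Without such pairs the problem is circular: we need weights to find the clusters, and we seem to need clusters to find the weights. The difficulty is greatest when the labels are rich. A binary history of length $T$ can take $m=2^T$ values.

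This paper determines the cost of not knowing $\mu$ and $\nu$. The table omits logarithmic factors and writes $M=\min\{m,n^2\}$.

| Required $\Delta$ | $\mu,\nu$ known | $\mu,\nu$ unknown (this paper) |
|---|---|---|
| Unlimited computation | $\dfrac1K$ | $\dfrac1K+\Big(\dfrac{m}{nK^2}\Big)^{1/2}+\Big(\dfrac{m^2M}{n^5K^2}\Big)^{1/4}$ |
| Polynomial time | $\dfrac n{K^2}$ | $\dfrac n{K^2}+\dfrac{\sqrt m\,r^{4/3}}{n}$ |

The rates are worst-case over pairs $(\mu,\nu)$ with a given $\Delta$. The converse for the first row is unconditional. The converse for the second row is proved for low-degree estimators. For two clusters we also derive it, for all polynomial-time algorithms, from the conjectured hardness of noisy XOR.

The exponent $4/3$ has a simple heuristic explanation. Count the triangles that carry each triple of labels. After centering and scaling, the counts form an $m\times m\times m$ tensor with a rank-one mean of norm $nK^2\Delta^{3/2}$ and noise of size $n^{3/2}$ per entry. Spectral methods find the rank-one part when the ratio exceeds $m^{3/4}$, that is, when $\Delta\gtrsim\sqrt m\,r^{4/3}/n$. This part reveals the direction of $\mu-\nu$, which breaks the circularity. When $m\ll r^{4/3}$, learning the weights takes less signal than using them.

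### 1.1 Related Work

The labeled stochastic block model was introduced by Heimlicher et al. (2012). Its statistical limits were studied by Jog and Loh (2015) and, for temporal labels, by Avrachenkov et al. (2020). Yun and Proutiere (2016) adapt to unknown parameters when the numbers of labels and clusters are fixed. Xu et al. (2020) adapt to unknown regular densities by discretization. These results concern regimes in which adaptation is free.

For binary labels and many clusters, the rates $1/K$ and $n/K^2$ appear in Chen and Xu (2016). Low-degree evidence for the second is given by Luo and Gao (2024) and Chin et al. (2025). The latter authors also note that triangle counts *detect* many communities below the recovery threshold. When $K\ll\sqrt n$, particular pairs $(\mu,\nu)$ can be much easier than the worst case considered here (Chin et al., 2025; Carpentier et al., 2025).

The closest computational results concern multi-layer block models. Lei and Lin (2023) cluster by summing squared adjacency matrices. For two communities, Lei et al. (2023) give low-degree evidence that a loss of the square root of the number of layers is unavoidable. If labels are viewed as layers, our computational rate for $r=2$ is the analogue of theirs. Extrapolating it to many clusters would give $\sqrt m\,n/K^2$. Our second term is smaller by a factor $r^{2/3}$.

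The closest statistical results concern classification from labeled samples over a large alphabet (Gerber and Polyanskiy, 2022). From distribution testing we borrow the use of frequent uninformative labels in lower bounds (Batu et al., 2013) and their down-weighting in upper bounds (Diakonikolas and Kane, 2016). Our algorithm uses tensor unfolding (Richard and Montanari, 2014; Hopkins et al., 2015) and power iteration with fresh samples (Feldman et al., 2015). Our low-degree bound uses the cumulant method of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025).

## 2. Problem Setup and Algorithms

There are $n=rK$ nodes, where $r,K\ge2$ are integers. They are divided into $r$ clusters with sizes in $[K/2,2K]$. We call such a partition *balanced*. Its cluster matrix $Y^*$ has $Y^*_{ij}=1$ if $i$ and $j$ share a cluster, and $Y^*_{ij}=0$ otherwise.

For $i<j$ we observe independent labels $L_{ij}=L_{ji}$ in $\mathcal L=\{1,\dots,m\}$, where $m\ge2$. The law of $L_{ij}$ is $\mu$ if $Y^*_{ij}=1$ and $\nu$ otherwise. The algorithm knows $r$ and $m$, and must find $Y^*$. The distributions are arbitrary. In particular, their likelihood ratio need not be bounded.

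Write $d=\mu-\nu$, $\pi=\mu+\nu$ and $\|w\|_\pi^2=\sum_l\pi(l)w(l)^2$. Labels with $\pi(l)=0$ are omitted from sums. Then $\Delta=\sum_l d(l)^2/\pi(l)\le2$. We measure the quality of a weight function $w:\mathcal L\to[-1,1]$ by
$$Q(w):=2\langle w,d\rangle-\|w\|_\pi^2=\Delta-\|w-w^{\rm LIN}\|_\pi^2,$$
where $w^{\rm LIN}=d/\pi$ is the linear weight function of Lim et al. (2017).

Given $w$ and an offset $t\in[-1,1]$, put $W_{ij}=w(L_{ij})-t$ and $W_{ii}=0$. On any subset of the nodes we may solve one of their programs:
$$\max\ \langle W,Y\rangle\quad\text{s.t. } Y\text{ is a cluster matrix},\tag{1}$$
$$\max\ \langle W,Y\rangle\quad\text{s.t. } Y\succeq0,\quad 0\le Y_{ij}\le1,\quad Y_{ii}=1.\tag{2}$$
As usual, we count the semidefinite program (2) as a polynomial-time step.

### 2.1 Choosing among Candidate Weights

It is enough to produce a list of weight functions that contains a good one. Call a partition of $\lfloor n/6\rfloor$ nodes *admissible* if it has $r$ blocks with sizes in $[K/24,K]$. For such a partition $Y$, let $\mathrm{In}_Y(f)$ and $\mathrm{Out}_Y(f)$ be the averages of $f(L_{ij})$ over the pairs inside blocks and across blocks.

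**Algorithm 1 (Select and cluster).** Order the nodes at random and take six disjoint parts of size $\lfloor n/6\rfloor$. For $k=1,2,3$, use part $2k-1$ for training, part $2k$ for validation and all other nodes for testing, as follows.

1. Build a list $\mathcal W$ of weight functions from the labels within the training set.
2. Build a list $\mathcal Y$ of admissible partitions of the validation set. The *exhaustive* version takes all of them. The *convex* version solves (2) for each $w\in\mathcal W$ and $t\in n^{-2}\mathbb Z\cap[-1,1]$, and keeps the admissible solutions.
3. Maximize $\mathrm{In}_Y(w-w^2/4)-\mathrm{Out}_Y(w+w^2/4)$ over $\mathcal W\times\mathcal Y$. Call the chosen function $\hat w$.
4. Maximize $\mathrm{In}_Y(w)-\mathrm{Out}_Y(w)$ over $\{\pm\hat w\}\times\mathcal Y$. For the maximizer, set $t=(\mathrm{In}_Y(w)+\mathrm{Out}_Y(w))/2$.
5. With this $(w,t)$, cluster the test set by (1) in the exhaustive version and by (2) in the convex version.

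Every pair of nodes lies in at least one test set, so the three outputs determine a full cluster matrix.

### 2.2 Learning Weights from Triangles

A *couple* is an ordered pair of nodes. Let $e(l)\in\mathbb R^m$ be the basis vector of label $l$. For disjoint couples $I=(i,i')$ and $J=(j,j')$, define
$$\xi_{IJ}=e(L_{ij})-e(L_{ij'})-e(L_{i'j})+e(L_{i'j'}).$$
This double difference centers the data without using $\mu$ or $\nu$. A *panel* consists of $6N$ nodes, arranged into three groups $V_1,V_2,V_3$ of $N$ couples each. Its triangle tensor is
$$\Gamma=\sum_{I\in V_1,\,J\in V_2,\,H\in V_3}\xi_{IJ}\otimes\xi_{JH}\otimes\xi_{HI}.$$
For two such tensors and a set $F\subseteq\mathcal L$, define the $F\times F$ matrix
$$G_{ll'}=\sum_{l_2,l_3\in F}\Gamma'_{l\,l_2l_3}\,\Gamma_{l'l_2l_3}.\tag{3}$$
Below, *dyadic* means an integer power of two, and $C_0$ is a large universal constant.

**Algorithm 2 (Candidate weights).** The input is the training set, in random order.

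1. Let $\tilde\rho(l)$ be the frequency of $l$ among the pairs in the first half of the set, plus $\omega:=\log n/n^2$.
2. Divide the second half into $\lceil C_0\log n\rceil$ batches of $2\lceil\log_2n\rceil+1$ disjoint panels, with $N\asymp n/\log^2n$.
3. For each batch and each dyadic $\tau'\in[n^{-2},2]$, let $F=\{l:\tilde\rho(l)\le\tau'\}$ and do the following. Abandon the run if $F$ is empty or a zero vector occurs in (b).
   - (a) Draw $x$ uniformly from $\{\pm|F|^{-1/2}\}^F$.
   - (b) Repeat $\lceil\log_2n\rceil$ times: form $G$ from the next two panels and set $x\leftarrow Gx/\|Gx\|$.
   - (c) From the last panel, compute $y(l)=\sum_{l_2,l_3\in F}\Gamma_{l\,l_2l_3}x_{l_2}x_{l_3}$ for *every* $l\in\mathcal L$.
   - (d) Add to $\mathcal W$ the functions $s\,y/(s'\tilde\rho+|y|)$ for all dyadic $s\in[1/n,1]$ and $s'\in[n^{-10},n^{10}]$.

The list has $O(\log^4n)$ members, and the running time is polynomial in $n$ and $m$.

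## 3. Theoretical Results

Throughout, $c$ and $C$ are positive universal constants, as are the constants hidden in $\lesssim$ and $\asymp$. "With high probability" means with probability $1-O(n^{-3})$. The upper bounds hold for every balanced partition and every pair $(\mu,\nu)$.

**Theorem 1 (Main)** *There is a universal constant $C$ such that if*
$$\Delta\ge C\left(\frac{n\log n}{K^2}+\frac{\sqrt m\,r^{4/3}\log^4n}{n}\right),\tag{4}$$
*then the convex version of Algorithm 1, with the list from Algorithm 2, recovers $Y^*$ in polynomial time with probability at least $1-1/n$.*

The first term in (4) is the condition that Lim et al. (2017, Corollary 8) obtain with $\mu$ and $\nu$ known. The second term is the cost of learning the weights, as the next theorem shows.

**Theorem 2 (Learning the Weights)** *If $\Delta\ge C\sqrt m\,r^{4/3}\log^4n/n$, then with high probability the list returned by Algorithm 2 contains a function $w$ with $Q(w)\ge c\Delta$.*

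Both proofs are in Section 5. Theorem 2 applies to clusters as small as about $n^{1/4}$, whereas (4) requires $K\gtrsim\sqrt{n\log n}$.

### 3.1 Computational Lower Bounds

An estimator has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ of the labels. Failure at polylogarithmic degree is a standard form of evidence against polynomial-time algorithms, though it is not a proof that none exists.

In the next theorem, nodes are assigned to the $r$ clusters independently and uniformly. The resulting partition is balanced with high probability when $K\ge C\log n$.

**Theorem 3 (Low-degree Converse)** *Let $D\ge1$ and suppose that*
$$0<\Delta_0\le\frac{c}{D^7}\min\left\{1,\ \frac n{K^2}+\frac{\sqrt m\,r^{4/3}}n\right\}.$$
*There is a prior on pairs $(\mu,\nu)$ with $\Delta\ge\Delta_0$ under which every $f$ of degree at most $D$ satisfies*
$$\mathbb E\big(f(L)-Y^*_{12}\big)^2\ge(1-1/K)\operatorname{Var}(Y^*_{12}).$$

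The proof is in Appendix B. Thus, slightly below (4), low-degree estimators do essentially no better than a constant.

For two clusters we also give a reduction. In *noisy $k$-XOR*, a secret $x$ is uniform in $\{\pm1\}^p$. Each equation reveals a uniform $k$-tuple of indices and the product of the corresponding entries of $x$, flipped with probability $1/4$. It is conjectured that for fixed $k\ge3$ and $\eta>0$, no polynomial-time algorithm recovers $\pm x$ from $p^{k/2-\eta}$ equations (see Alekhnovich, 2003; Feldman et al., 2018).

**Proposition 4 (Reduction)** *Fix positive integers $a,b$ with $b\le2a$, and fix $\eta\in(0,1)$. Suppose a polynomial-time algorithm recovers two balanced clusters with probability $1-o(1)$ whenever $m\le3n^{b/a}$ and $\Delta\ge n^{b/(2a)-1-\eta}$. Then noisy $k$-XOR with $k=2a+b$ can be solved in polynomial time from $O(p^{k/2-a\eta})$ equations, for even $p$.*

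The proof is in Appendix C.

### 3.2 The Statistical Threshold

With $M=\min\{m,n^2\}$, define
$$\Delta_{\rm stat}:=\max\left\{\frac{\log n}K,\ \left(\frac{m\log n}{nK^2}\right)^{1/2},\ \left(\frac{m^2M\log n}{n^5K^2}\right)^{1/4}\right\}.\tag{5}$$

**Theorem 5 (Unlimited Computation)** *If $\Delta\ge C\Delta_{\rm stat}$, then the exhaustive version of Algorithm 1, with the list described in Appendix D, recovers $Y^*$ with probability at least $1-1/n$.*

**Theorem 6 (Converse)** *Let $n\ge C$ and $0<\Delta_0\le c\min\{1,\Delta_{\rm stat}\}$. Every estimator fails with probability at least $1/2$ for some balanced partition and some pair $(\mu,\nu)$ with $\Delta\ge\Delta_0$ and $\nu/2\le\mu\le3\nu/2$.*

The proofs are in Appendices D and E. The two theorems match up to a constant, including the logarithms.

The first term in (5) is present even when the distributions are known. The second reflects the error in estimating $m$ weights from about $nK$ in-cluster pairs. The third takes over when $M\ge nr^2\log n$. In that regime most informative labels never repeat, and the few repetitions can be hidden among those of uninformative labels.

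## 4. Consequences and Applications

### 4.1 When Adaptation Is Free

Comparing the two terms of (4) gives the following.

**Corollary 7** *If $m\le r^{4/3}/\log^6n$ and $\Delta\ge Cn\log n/K^2$, then the clusters can be recovered in polynomial time without knowledge of $\mu$ or $\nu$.*

For instance, with $n^{1/3}$ clusters the alphabet may have nearly $n^{4/9}$ labels. Theorem 3 shows that the exponent $4/3$ is the low-degree limit whenever $K\ge n^{1/2+\Omega(1)}$.

### 4.2 Two Clusters

With two clusters and known distributions, the convex program is statistically optimal up to a constant (Lim et al., 2017). With unknown distributions a polynomial gap appears. For $m=n^b$, the thresholds for $\Delta$ are as follows, up to logarithms.

| | $0\le b\le1$ | $1\le b\le2$ | $2<b<5/2$ | $b>5/2$ |
|---|---|---|---|---|
| Statistical | $n^{-1}$ | $n^{(3b-7)/4}$ | $n^{(2b-5)/4}$ | $\gg1$ |
| Computational | $n^{b/2-1}$ | $n^{b/2-1}$ | $\gg1$ | $\gg1$ |

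Recovery therefore remains possible when the labels outnumber the observed pairs by a factor of almost $\sqrt n$.

### 4.3 Time-varying Graphs without a Temporal Model

Suppose we observe $T$ snapshots of an unweighted graph, so that each label is a sequence in $\{0,1\}^T$. Lim et al. (2017) treat independent and Markov snapshots with known laws. Here $\mu$ and $\nu$ may be any unknown laws on sequences, with no stationarity, mixing or Markov property. Substituting $m=2^T$ into Theorems 1, 3, 5 and 6 gives the following.

**Corollary 8 (Arbitrary Dynamics)** *Let $K=n^{\gamma+o(1)}$ with $1/2<\gamma\le1$, and let $T=(b+o(1))\log_2n$. Consider all pairs of laws with $\Delta\ge\Delta_0$, where $\Delta_0=n^{-o(1)}$ tends to zero.*

1. *Recovery for all such pairs is possible if $b<\gamma+3/2$, and impossible if $b>\gamma+3/2$.*
2. *It is possible in polynomial time if $b<(8\gamma-2)/3$. If $b>(8\gamma-2)/3$, estimators of degree at most $(c/\Delta_0)^{1/7}$ fail in the sense of Theorem 3.*

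## 5. Proof of Theorems 1 and 2

Theorem 1 follows from Theorem 2 and the next lemma, which is proved in Appendix A.

**Lemma 9 (Selection)** *Suppose that $\log|\mathcal W|\lesssim n\log n$, and that with high probability some $w\in\mathcal W$ has $Q(w)\ge g$. Then Algorithm 1 recovers $Y^*$ with probability at least $1-1/n$, provided that $g\ge C\log n/K$ in the exhaustive version, or $g\ge Cn\log n/K^2$ in the convex version.*

The rest of this section proves Theorem 2 and assumes its hypothesis.

### 5.1 Notations

Put
$$\rho=\nu+\mu/r,\qquad R=\operatorname{diag}(\rho),\qquad\Pi=\operatorname{diag}(\pi),\qquad P=dd^\top.$$
Then $\rho\le\pi\le r\rho$ and $\rho+|d|\asymp\pi$. Define
$$\kappa=r^{4/3}/N,\qquad h=\log n/\Delta,\qquad\varepsilon=\kappa h\sqrt m.$$
Since $\Delta\le2$, the hypothesis with $C$ large implies that $n$ is large and that
$$K\ge n^{1/4},\qquad m\omega\le\Delta/4,\qquad h\ge1,\qquad h^2m\le n^2,\qquad\kappa\le\varepsilon\le1/\log n.\tag{6}$$

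Let $z_i\in\mathbb R^r$ be the basis vector of the cluster of node $i$. For a couple $I=(i,i')$, let $u_I=z_i-z_{i'}$. Given the ordering of the nodes,
$$\mathbb E\,\xi_{IJ}=\langle u_I,u_J\rangle\,d.$$
For a panel, let $S_k=\sum_{I\in V_k}u_Iu_I^\top$ and $\lambda=\operatorname{tr}(S_1S_2S_3)$. The three factors in each term of $\Gamma$ are independent, so $\mathbb E\,\Gamma=\lambda\,d^{\otimes3}$.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\rm Fr}$ for the Frobenius norm. A subscript $F$ denotes restriction to the labels in $F$.

### 5.2 Preliminary Lemmas

The first lemma shows that the mean of the triangle tensor is large.

**Lemma 10** *With high probability over the ordering, every group of every panel contains at most $8N/r$ nodes of each cluster, and every panel satisfies $\|S_k\|\le16N/r$ and $\lambda\ge N^3/(4r^2)$.*

**Proof** The number of nodes of a cluster in a group is hypergeometric with mean at most $4N/r$. As $N/r\gtrsim n^{1/4}/\log^2n$, the first claim follows from a Chernoff bound. The matrix $S_k$ is the Laplacian of a multigraph on the clusters with degrees at most $8N/r$. This gives the bound on $\|S_k\|$.

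Let $q$ be the vector of cluster proportions. Then
$$\bar S:=\mathbb ES_k=\frac{2Nn}{n-1}\big(\operatorname{diag}(q)-qq^\top\big).$$
This matrix has one zero eigenvalue. By interlacing, the others lie in $[N/r,8N/r]$. Hence $\operatorname{tr}\bar S^3\ge N^3/(2r^2)$.

A transposition of two nodes changes $S_k$ by at most $8$ in Frobenius norm. Revealing the ordering one position at a time therefore gives a martingale with increments of norm at most $8$, so $\mathbb E\|S_k-\bar S\|_{\rm Fr}^2\le64n$. Azuma's inequality, applied to the scalar $\|S_k-\bar S\|_{\rm Fr}$, then gives $\|S_k-\bar S\|_{\rm Fr}\lesssim\sqrt{n\log n}$ for all groups with high probability. Replacing one factor at a time,
$$|\lambda-\operatorname{tr}\bar S^3|\lesssim\sqrt{n\log n}\cdot\sqrt r\,(N/r)^2\lesssim\frac{\log^{5/2}n}{\sqrt K}\cdot\frac{N^3}{r^2}.$$
This is $o(N^3/r^2)$ by (6). ∎

From now on we fix such an ordering. We may also assume that each cluster has $\asymp K$ nodes in the first half of the training set.

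The next lemma is the main estimate. All but one of its noise factors involve $R$ rather than the larger matrix $\Pi$. This is what allows unbounded likelihood ratios.

**Lemma 11** *Regarding $\Gamma$ as a vector in $\mathbb R^{m^3}$, we have*
$$\begin{aligned}\operatorname{Cov}(\Gamma/\lambda)\preceq{}&C\kappa^2\,(R\otimes P\otimes P+P\otimes R\otimes P+P\otimes P\otimes R)\\&+C\kappa^3\,(R\otimes R\otimes P+R\otimes P\otimes R+P\otimes R\otimes R+R\otimes R\otimes\Pi).\end{aligned}$$

**Proof** Let $\Sigma_{IJ}=\operatorname{Cov}(\xi_{IJ})$. The covariance of $e(L_{ij})$ is at most the diagonal matrix of the law of $L_{ij}$. Hence, by Lemma 10, for any group $V$ of the panel that does not contain $I$,
$$\Sigma_{IJ}\preceq4\Pi\preceq4rR,\qquad\sum_{J\in V}\Sigma_{IJ}\preceq16NR.\tag{7}$$

Write each $\xi$ as its mean plus a centered part, and expand $\Gamma$. Products of centered parts that involve different sets of pairs of couples are uncorrelated. We may therefore bound each type of term separately and add the results.

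If only the first factor is centered, the covariance is
$$\sum_{I,J}(u_J^\top S_3u_I)^2\,\Sigma_{IJ}\otimes P\otimes P\preceq4r\operatorname{tr}(S_1S_3S_2S_3)\,R\otimes P\otimes P\preceq\frac{CN^4}{r^2}R\otimes P\otimes P.$$
If the first two factors are centered, it is
$$\sum_{I,H}\langle u_H,u_I\rangle^2\sum_J\Sigma_{IJ}\otimes\Sigma_{JH}\otimes P\preceq64Nr\operatorname{tr}(S_1S_3)\,R\otimes R\otimes P\preceq CN^3R\otimes R\otimes P.$$
The other placements of one or two centered factors are symmetric. If all three factors are centered, we bound $\Sigma_{HI}$ by $4\Pi$ and sum over $I$ and $H$ using (7). This gives $CN^3R\otimes R\otimes\Pi$.

Finally, divide by $\lambda^2\gtrsim N^6/r^4$, and note that $r^2/N^2\le\kappa^2$ and $r^4/N^3=\kappa^3$. ∎

Frequent but uninformative labels could swamp the tensor. One of the sets $F$ removes them.

**Lemma 12** *With high probability, $\tilde\rho\asymp\rho+\omega$ on all labels, and one of the sets $F$ in Algorithm 2 satisfies, with $\delta:=\|d_F\|$,*
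$$\|R_F\|\lesssim h\delta^2,\qquad\|\Pi_F\|_{\rm Fr}\lesssim h\sqrt m\,\delta^2,\qquad\delta^{-2}\lesssim h^2m.$$

**Proof** The frequencies in Step 1 are averages over $\asymp n^2$ pairs, and their means are $\asymp\rho$. The first claim follows from Bernstein's inequality and a union bound over the $m\le n^2$ labels.

Labels with $\pi<\Delta/(2m)$ contribute at most $\Delta/2$ to $\Delta$. The others fall into $O(\log n)$ dyadic classes $\{\tau/2<\pi\le\tau\}$. Some class with $\tau\ge\Delta/(2m)\ge\omega$ therefore has $\sum d(l)^2\gtrsim\tau/h$.

On this class $\tilde\rho\lesssim\tau$. Take the smallest threshold $\tau'$ for which $F$ contains the class. Then $\rho\lesssim\tau\lesssim h\delta^2$ on $F$, and $\delta^{-2}\lesssim h/\tau\lesssim h^2m$. Since $\pi\le2\rho+|d|$, we also get $\|\Pi_F\|_{\rm Fr}\lesssim\tau\sqrt m+\delta\lesssim h\sqrt m\,\delta^2$. ∎

Fix this set $F$, which is independent of the labels in the panels, and let $v=d_F/\delta$. The last lemma controls Steps 3(b) and 3(c).

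**Lemma 13** *Let $x,x'\in\mathbb R^F$ be fixed unit vectors.*

*(i) Let $\bar G=G/(\lambda\lambda'\delta^6)$, where $\lambda$ and $\lambda'$ belong to the two panels in (3). Then $\mathbb E\bar G=vv^\top$ and*
$$\operatorname{Var}(x'^\top\bar Gx)\lesssim\varepsilon^2\big(\langle v,x\rangle^2\langle v,x'\rangle^2+1/m\big).$$

*(ii) If $|\langle v,x\rangle|\ge1/2$, then $\hat d:=\Gamma(\cdot,x,x)/(\lambda\delta^2\langle v,x\rangle^2)$ satisfies*
$$\mathbb E\sum_l\frac{(\hat d(l)-d(l))^2}{\pi(l)}\lesssim\varepsilon^2\Delta.$$

**Proof** Restrict the last two indices of $\Gamma/(\lambda\delta^2)$ to $F$. The result has mean $d\otimes v\otimes v$. By Lemmas 11 and 12, its covariance is at most $C(P\otimes A+R\otimes B)$, where $P_v=vv^\top$ and
$$\begin{aligned}A&=\kappa^2h\,(\mathrm{Id}\otimes P_v+P_v\otimes\mathrm{Id})+\kappa^3h^2\,\mathrm{Id}\otimes\mathrm{Id},\\B&=\kappa^2P_v\otimes P_v+\kappa^3h\,(\mathrm{Id}\otimes P_v+P_v\otimes\mathrm{Id}+\mathrm{Id}\otimes\Pi_F/\delta^2).\end{aligned}$$
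Using $\|\mathrm{Id}\|_{\rm Fr}\le\sqrt m$, $\|\Pi_F/\delta^2\|_{\rm Fr}\lesssim h\sqrt m$ and (6), we obtain
$$\|A\|\le\|A\|_{\rm Fr}\lesssim\kappa\varepsilon,\qquad\|B\|_{\rm Fr}\lesssim\kappa,\qquad\|B\|\lesssim\kappa^2h.\tag{8}$$

For (i), put $a=\langle v,x\rangle^2$ and $a'=\langle v,x'\rangle^2$. We have $x'^\top\bar Gx=\langle U,U'\rangle$, where $U$ is $\Gamma(x,\cdot,\cdot)/(\lambda\delta^3)$ restricted to $F\times F$, and $U'$ is defined likewise from $\Gamma'$ and $x'$. These two vectors are independent. The vector $U$ has mean $\langle v,x\rangle\,v\otimes v$ and covariance at most $C(aA+hB)$, and similarly for $U'$. Therefore
$$\operatorname{Var}\langle U,U'\rangle\lesssim aa'\|A\|+h\|B\|+\big(\|A\|_{\rm Fr}+h\|B\|_{\rm Fr}\big)^2\lesssim\kappa\varepsilon\,aa'+\kappa^2h^2.$$
Since $\kappa\le\varepsilon$ and $\kappa^2h^2=\varepsilon^2/m$, this proves (i).

For (ii), $\hat d$ has mean $d$, and $\operatorname{Var}\hat d(l)\lesssim d(l)^2\|A\|+\rho(l)\|B\|$. As $\rho\le\pi$, the expectation is at most a constant times
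$$\varepsilon^2\Delta+\kappa^2hm=\varepsilon^2\Delta+\varepsilon^2/h\le2\varepsilon^2\Delta.\qquad∎$$

### 5.3 Proof of Theorem 2

Given the ordering and $\tilde\rho$, the batches are independent. It suffices to show that each batch, run with the set $F$ above, succeeds with probability at least $1/10$.

*The iteration.* By the Paley–Zygmund inequality, the initial vector satisfies $\langle v,x\rangle^2\ge1/(4m)$ with probability at least $3/16$. Suppose this inequality holds before some step. The step uses new panels, so Lemma 13(i) applies conditionally on $x$. Write $\bar Gx=\langle v,x\rangle v+\zeta$. Taking $x'=v$, and then summing over an orthonormal basis, gives
$$\mathbb E\langle v,\zeta\rangle^2\lesssim\varepsilon^2\langle v,x\rangle^2,\qquad\mathbb E\|\zeta\|^2\lesssim\varepsilon^2.$$
With probability $1-O(\varepsilon^2)$, we thus have $|\langle v,\zeta\rangle|\le|\langle v,x\rangle|/2$ and $\|\zeta\|\le1/8$. The ratio of the component of $\bar Gx$ along $v$ to its orthogonal component is then at least $4|\langle v,x\rangle|$. So the new iterate $x_+$ satisfies
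$$|\langle v,x_+\rangle|\ge\min\{2|\langle v,x\rangle|,\,1/2\}.$$
Since $m\le n^2$, the final iterate has $|\langle v,x\rangle|\ge1/2$. The probability that some step fails is $O(\varepsilon^2\log n)=o(1)$.

*The weights.* By Lemma 13(ii) and Markov's inequality, with probability at least $0.99$,
$$\sum_l(\hat d(l)-d(l))^2/\pi(l)\lesssim\varepsilon^2\Delta.\tag{9}$$
The scalar $\lambda\delta^2\langle v,x\rangle^2$ lies in $[n^{-9},n^9]$ by Lemmas 10 and 12. Some dyadic $s'$ in Step 3(d) therefore gives $y/s'=b\hat d$ with $b\in[1,2]$. Put
$$u=\frac{b\hat d}{\tilde\rho+b|\hat d|},\qquad u^\circ=\frac{bd}{\tilde\rho+b|d|}.$$
We have $\tilde\rho+b|d|\asymp\pi+\omega$. Hence $\|u^\circ\|_\pi^2\lesssim\Delta$, and by (6),
$$\langle u^\circ,d\rangle\gtrsim\sum_{l:\,\pi(l)\ge\omega}d(l)^2/\pi(l)\ge\Delta-m\omega\gtrsim\Delta.$$

For $p>0$ and real $\alpha,\beta$, we have
$$\left|\frac{\alpha}{p+|\alpha|}-\frac{\beta}{p+|\beta|}\right|\le\frac{2|\alpha-\beta|}{p+|\beta|}.$$
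Together with (9), this gives $\|u-u^\circ\|_\pi^2\lesssim\varepsilon^2\Delta$. By Cauchy–Schwarz, $|\langle u-u^\circ,d\rangle|\lesssim\varepsilon\Delta$. Consequently $\langle u,d\rangle\gtrsim\Delta$ and $\|u\|_\pi^2\lesssim\Delta$.

For a small enough dyadic constant $s$, it follows that $Q(su)\gtrsim\Delta$. The function $su$ is on the list, which proves Theorem 2. ∎

## 6. Conclusion

We have determined how the difficulty of clustering depends on the number of labels when their distributions are unknown. The statistical threshold is known up to a constant. The computational threshold is known up to logarithmic factors, with a lower bound in the low-degree model. It is governed by labeled triangles, from which good weights can be learned before any cluster is found.

We assumed that the cluster sizes are comparable and that $r$ is known. Removing these assumptions remains open, as does extending Proposition 4 to a growing number of clusters.

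## Appendix A. Proof of Lemma 9

We use the following result.

**Theorem (Lim et al., 2017, Theorem 2).** *Suppose that $n$ nodes form clusters of size at least $K$, and that $W_{ij}=f(L_{ij})$ for a fixed function with $|f|\le b$. If*
$$-\mathbb E_\nu f\ge C\,\frac{b\log n+\sqrt{K\log n\operatorname{Var}_\nu f}}K,\qquad\mathbb E_\mu f\ge C\,\frac{b\log n+\sqrt{n\log n\max\{\operatorname{Var}_\mu f,\operatorname{Var}_\nu f\}}}K,$$
*then $Y^*$ is the unique solution of (2) with probability at least $1-n^{-10}$.*

Their program omits the constraint $Y_{ii}=1$, which $Y^*$ satisfies. They also take $\mu$ and $\nu$ to have the same support. On a finite label set the general case follows by continuity.

Since $g\le2$, we have $K\ge(C/2)\log n$. So with high probability the true partition of each of the six parts is admissible. We condition on such an ordering and on $\mathcal W$. Call $(w,t)$ *usable* if $\gamma:=\langle w,d\rangle$ satisfies
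$$\gamma\ge g/8,\qquad\|w\|_\pi^2\le8\gamma,\qquad\big|t-\tfrac12(\mathbb E_\mu w+\mathbb E_\nu w)\big|\le\gamma/4.$$

### A.1 A Usable Pair Recovers the Clusters

Apply a fixed usable pair to the validation set or the test set. The clusters there have size at least $K_0=K/24$. The entries of $W$ are bounded by $2$ and have variance at most $8\gamma$. Their means are at least $\gamma/4$ inside clusters and at most $-\gamma/4$ across clusters. For program (2), the theorem above applies when $g\ge Cn\log n/K^2$.

For program (1), say that a cluster matrix $Y$ *displaces* node $i$ if the $i$-th rows of $Y$ and $Y^*$ differ in at least $K_0/2$ places. Let $i$ and $j$ be undisplaced.

- If $Y^*_{ij}=1$, their $Y$-blocks each contain more than half of their common cluster. So $Y_{ij}=1$.
- If $Y_{ij}=1$, their true clusters differ in fewer than $K_0$ nodes. So $Y^*_{ij}=1$.

Thus $Y$ agrees with $Y^*$ on the undisplaced nodes. It is specified by listing each displaced node together with a representative of its block. At most $n^{2k}$ matrices displace exactly $k$ nodes, and each differs from $Y^*$ on at least $kK_0/4$ pairs.

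By Bernstein's inequality, the probability that some $Y\ne Y^*$ has $\langle W,Y\rangle\ge\langle W,Y^*\rangle$ is at most $\sum_{k\ge1}n^{2k}e^{-ckK\gamma}$. This is $O(n^{-3})$ when $g\ge C\log n/K$.

### A.2 The Selected Pair Is Usable

If $Q(w)\ge g$, then $(w,t)$ is usable for some $t$ on the grid. So in both versions, $\mathcal Y$ contains the true partition with high probability.

Fix a small constant $\eta$. Each of the averages $\mathrm{In}_Y$ and $\mathrm{Out}_Y$ has $\gtrsim nK$ terms. There are $e^{O(n\log n)}$ choices of $w\in\mathcal W$ and admissible $Y$. By Bernstein's inequality, with high probability all of them satisfy
$$|\mathrm{In}_Y(f)-\mathbb E\,\mathrm{In}_Y(f)|\le\eta\,\mathbb E\,\mathrm{In}_Y(w^2)+\eta g/8\qquad\text{for }f\in\{w,w^2\},\tag{10}$$
and likewise for $\mathrm{Out}_Y$. Here we used $g\ge C\log n/K$, with $C$ large in terms of $\eta$.

Let $\alpha$ and $\beta$ be the fractions of true in-cluster pairs among the pairs inside and across the blocks of $Y$. The objective in Step 3 has mean $(\alpha-\beta)\gamma-V/4$, where
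$$V=(\alpha+\beta)\,\mathbb E_\mu w^2+(2-\alpha-\beta)\,\mathbb E_\nu w^2\ge|\alpha-\beta|\,\|w\|_\pi^2.$$
By (10), the objective is within $(V+g)/8$ of its mean. For a function with $Q(w)\ge g$ and the true partition, it is at least $Q(w)/2-g/8\ge g/4$. The maximizer therefore has $(\alpha-\beta)\gamma-V/8\ge g/8$. Writing $\hat\gamma=|\langle\hat w,d\rangle|$, we conclude that
$$\hat\gamma\ge g/8,\qquad\|\hat w\|_\pi^2\le8\hat\gamma.$$

By (10), each average in Step 4 is within $9\eta\hat\gamma$ of its mean. Comparing with the true partition and the correct sign, the pair chosen in Step 4 satisfies
$$(\alpha-\beta)\langle w,d\rangle\ge(1-36\eta)\hat\gamma.\tag{11}$$

Next we show that $\beta\le1-c$ for every admissible $Y$. Merge the blocks of $Y$ into two sets of at least $n/72$ nodes each, and do the same for the true partition. In the $2\times2$ table of intersections, two diagonally opposite cells have at least $n/144$ nodes each. Both partitions separate all pairs between these cells, which proves the claim.

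For small $\eta$, (11) now forces $\langle w,d\rangle=\hat\gamma$ and $\alpha-\beta\ge1-36\eta$. Hence $|\alpha+\beta-1|\le36\eta$. The offset $t$ is within $9\eta\hat\gamma$ of $\mathbb E_\nu w+(\alpha+\beta)\hat\gamma/2$, so $(w,t)$ is usable.

The test labels are independent of $(w,t)$. Section A.1 and a union bound over the three rounds complete the proof. ∎

## Appendix B. Proof of Theorem 3

Let $\theta^2=3\Delta_0\le1/4$. For a pair of nodes $e$, put $X_e=Y^*_e-1/r$. We use labels $(a,\sigma)\in[m']\times\{\pm1\}$ and hidden signs $s_1,\dots,s_{m'}$, with
$$\Pr\big(L_e=(a,\sigma)\mid Y^*,s\big)=\frac{1+\theta\sigma s_aX_e}{2m'}.$$
For every $s$, this model has $\Delta\ge\theta^2/3=\Delta_0$. We consider two priors.

- **Prior I:** $m'=1$ and $s_1=1$.
- **Prior II:** $m'=\lfloor m/2\rfloor$, and the signs are independent and uniform.

### B.1 Reduction to Cumulants

Write $L_e=(a_e,\sigma_e)$. The indices $\mathbf a=(a_e)$ are uniform and independent of $(Y^*,s)$. Given $\mathbf a$, an estimator of degree at most $D$ is a polynomial of degree at most $D$ in the signs $\sigma_e$.

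Let $Z_e=s_{a_e}X_e$. We generate $\sigma_e$ using an independent variable $\zeta_e$ that equals $0$ with probability $1/2$ and is otherwise a uniform sign. If $\zeta_e\ne0$, set $\sigma_e=\zeta_e$. Otherwise draw $\sigma_e$ with mean $2\theta Z_e$. Given $(\mathbf a,Y^*,s)$, we then have $\mathbb E\zeta_e=0$, $\mathbb E\zeta_e\sigma_e=1/2$ and $\mathbb E\sigma_e=\theta Z_e$.

For a set $H$ of pairs, let $c_H$ be the joint cumulant of $X_{12}$ and $(Z_e)_{e\in H}$, given $\mathbf a$. A superscript $H$ denotes a product over $H$. Define
$$u=\sum_{|H|\le D}(2\theta)^{|H|}c_H\,\zeta^H.$$
For $|A|\le D$, the moment–cumulant formula gives
$$\mathbb E[u\sigma^A\mid\mathbf a]=\theta^{|A|}\sum_{H\subseteq A}c_H\,\mathbb E[Z^{A\setminus H}\mid\mathbf a]=\theta^{|A|}\,\mathbb E[X_{12}Z^A\mid\mathbf a]=\mathbb E[X_{12}\sigma^A\mid\mathbf a].$$
Thus $\mathbb EfX_{12}=\mathbb Efu$ for every $f$ of degree at most $D$. It follows that $\mathbb E(f-X_{12})^2\ge\mathbb EX_{12}^2-\mathbb Eu^2$. Since $c_\emptyset=0$ and $\mathbb EX_{12}^2\ge1/(2r)$, it suffices to show that
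$$\mathbb Eu^2=\sum_{1\le|H|\le D}(2\theta^2)^{|H|}\,\mathbb Ec_H^2\le\frac1{2n}.\tag{12}$$

### B.2 Bounding the Cumulants

Let $k=|H|$. Let $H^+$ be the multigraph obtained by adding one copy of the edge $12$ to $H$. Suppose it has $v$ vertices and $j$ components.

The cumulant is a sum, over partitions of the $k+1$ edges of $H^+$, of products of moments. If $H^+$ has a vertex of degree one, each product contains a zero factor. So we may assume that all degrees are at least two. Then $v\le k+1$. Every component other than that of the edge $12$ has at least three vertices, so
$$v-j\ge\tfrac23(v-1).\tag{13}$$

For a set $E$ of edges, let $\operatorname{rk}E$ be the size of a spanning forest. Then $\mathbb E(Y^*)^E=r^{-\operatorname{rk}E}$. Deleting an edge lowers the rank by at most one, so expanding $X^E$ gives $|\mathbb EX^E|\le2^{|E|}r^{-\operatorname{rk}E}$. Rank is subadditive, and the coefficients in the cumulant formula have total absolute value at most $(k+1)^{k+1}$. Therefore
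$$|c_H|\le(2k+2)^{k+1}r^{-(v-j)}\le(4D)^{2k}r^{-(v-j)}.$$
The number of sets $H$ with given $k$ and $v$ is at most $n^{v-2}(2D)^{2k}$.

Under Prior I, distinct components of $H^+$ give independent variables. So $c_H=0$ unless $j=1$, and
$$\mathbb Eu^2\le\frac1n\sum_{k=1}^D(CD^6\Delta_0)^k\sum_{v=2}^{k+1}\Big(\frac{K^2}n\Big)^{v-1}.$$
This proves (12) when $\Delta_0\le2cD^{-7}\min\{1,n/K^2\}$.

Under Prior II, the symmetry $s_a\mapsto-s_a$ shows that $c_H=0$ unless each index occurs an even number of times among $(a_e)_{e\in H}$. A union bound over pairings of the edges bounds the probability of this event by $(k/m')^{k/2}$. Using (13),
$$\mathbb Eu^2\le\frac1n\sum_{k=1}^D\Big(\frac{CD^7\Delta_0}{\sqrt m}\Big)^k\sum_{v=2}^{k+1}\Big(\frac n{r^{4/3}}\Big)^{v-1}.$$
This proves (12) when $\Delta_0\le2cD^{-7}\min\{1,\sqrt m\,r^{4/3}/n\}$.

The hypothesis of the theorem implies one of these two conditions. ∎

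## Appendix C. Proof of Proposition 4

Take the $n=p^a$ tuples in $[p]^a$ as nodes. Assign node $i$ to a cluster according to the product $x^i$ of the corresponding entries of $x$. This partition is balanced with probability $1-o(1)$.

Let $\Lambda=4n^{b/(2a)-1-\eta}=o(1)$. Use a Poisson number of equations with mean $\Lambda n^2/2=2p^{k/2-a\eta}$. Read each equation as two nodes $i$ and $j$, a tuple $l\in[p]^b$ and a sign $\sigma$. Each pair of distinct nodes receives an independent Poisson$(\Lambda)$ number of equations. Give the pair the label $(l,\sigma)$ if it receives exactly one, and a blank label otherwise.

There are $2p^b+1\le3n^{b/a}$ labels. The label $(l,\sigma)$ has probability
$$\frac{\Lambda e^{-\Lambda}}{2p^b}\Big(1\pm\frac{\sigma x^l}2\Big),$$
with the plus sign inside clusters and the minus sign across them. Hence $\Delta=\Lambda e^{-\Lambda}/2\ge n^{b/(2a)-1-\eta}$ for large $n$, and the algorithm recovers the clusters. The clusters of the nodes $(j,1,\dots,1)$, for $j\in[p]$, reveal $\pm x$. ∎

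## Appendix D. Proof of Theorem 5

Define
$$Q_*=\min\left\{\Delta,\ \frac{nK\Delta^2}m,\ \frac{n^5K\Delta^4}{m^2M}\right\}.$$
The hypothesis gives $Q_*\ge C\log n/K$ and $m\le n^3$. By Lemma 9, it suffices to build a list of size $e^{O(n\log n)}$ that with high probability contains a function with $Q(w)\gtrsim Q_*$.

### D.1 The List

First include every function with values in $n^{-2}\mathbb Z\cap[-1,1]$ that is supported on at most $n$ labels.

Next, choose $N_1\asymp nK$ and $N_2\asymp n^2$ so that every admissible partition of the training set has at least $2N_1$ pairs inside blocks and $2(N_1+N_2)$ pairs across blocks. Draw three independent Poisson sample sizes with means $N_1$, $N_1$ and $N_2$. For each admissible partition, read three disjoint samples of these sizes in a fixed order. The first comes from pairs inside blocks and the other two from pairs across blocks. Skip the partition if it has too few pairs.

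Let $X_l$, $X'_l$ and $Z_l$ be the counts of label $l$ in the three samples. Include the functions
$$w(l)=t\,g_l\,\psi_l\,\mathbf 1\{l\notin\mathcal H\},\qquad\psi_l=\frac{X_l-X_l'}{1+X_l+X'_l},\qquad g_l=\min\Big\{1,\frac{\tau N_2}{1+Z_l}\Big\}.\tag{14}$$
Here $\mathcal H$ ranges over sets of at most $n$ labels, $t$ over dyadic numbers in $[1/n,1]$, and $\tau$ over dyadic numbers in $[1/N_2,2]$ together with $\infty$. The list has the required size.

### D.2 One Function Is Good

Let $\mathcal H=\{l:\pi(l)>2/n\}$, which has at most $n$ elements. If these labels contribute at least $\Delta/2$ to $\Delta$, then rounding $w^{\rm LIN}\mathbf 1_{\mathcal H}$ to the grid gives $Q\ge\Delta/4$.

Otherwise, use (14) with this $\mathcal H$ and the true partition, which is admissible with high probability. All sums below are over $l\notin\mathcal H$. Outside an event of probability $e^{-cN_1}$, the counts coincide with independent Poisson variables with means $N_1\mu(l)$, $N_1\nu(l)$ and $N_2\nu(l)$.

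Put $\theta_l=d(l)/\pi(l)$, $x_l=N_1\pi(l)$ and $k_l=X_l+X'_l$. Given $k_l$, the difference $X_l-X'_l$ is a sum of $k_l$ independent signs with mean $\theta_l$. Let $e_l=\mathbb E[k_l/(1+k_l)]\asymp\min\{1,x_l\}$. Then
$$\mathbb E\psi_l=\theta_le_l,\qquad\mathbb E\psi_l^2\le\theta_l^2e_l+\min\{e_l,x_l,1/x_l\}.$$
Markov's inequality and the Poisson bound $\mathbb E(1+Z_l)^{-2}\le2/(\mathbb EZ_l)^2$ give
$$\mathbb Eg_l\gtrsim\min\{1,\tau/\nu(l)\},\qquad\mathbb Eg_l^2\lesssim\min\{1,\tau^2/\nu(l)^2\}.$$
Define
$$S=\sum_l\pi(l)\theta_l^2e_l\,\mathbb Eg_l,\qquad V=\sum_{l:\,|\theta_l|<1/2}\pi(l)\min\{x_l,1/x_l\}\,\mathbb Eg_l^2.$$
Then $\mathbb E\langle w,d\rangle=tS$. Since $e_l\le4\theta_l^2e_l$ when $|\theta_l|\ge1/2$, we also have $\mathbb E\|w\|_\pi^2\le t^2(5S+V)$.

We claim that $S^2/(5S+V)\gtrsim Q_*$ for some $\tau$. One of the following two cases must hold.

*Case 1: the labels with $x_l\ge1$ contribute at least $\Delta/4$.* Take $\tau=\infty$. Then $S\gtrsim\Delta$ and $V\le m/N_1$, which proves the claim.

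*Case 2: the labels with $x_l<1$ contribute at least $\Delta/4$.* Take $\tau\asymp\max\{\Delta/m,1/N_2\}$. Among these labels, those with $\pi(l)\ge\Delta/(8m)$ contribute at least $\Delta/8$. Each of them has
$$e_l\,\mathbb Eg_l\gtrsim N_1\min\{\pi(l),\tau\}\gtrsim N_1\Delta/m.$$
Hence $S\gtrsim N_1\Delta^2/m$. When $|\theta_l|<1/2$ we have $\pi(l)\le4\nu(l)$, so
$$V\lesssim N_1\sum_l\min\{\nu(l),\tau\}^2\le N_1\min\{m\tau^2,\tau\}\lesssim\frac{N_1\Delta^2}m+\frac{N_1M}{N_2^2}.$$
The claim follows in this case too.

Let $t$ be the largest dyadic number not exceeding $S/(5S+V)$. Then $\mathbb EQ(w)\ge tS\gtrsim Q_*$. Also $t\ge1/n$, because $S\le2$.

Finally, $Q(w)$ is a sum of independent terms, one for each label. The term for $l$ has absolute value at most $3\pi(l)|w(l)|\le6/n$. The second moments of the terms sum to at most $(18/n)\,\mathbb E\|w\|_\pi^2\le18tS/n$. By Bernstein's inequality,
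$$\Pr\big(Q(w)<tS/2\big)\le e^{-cntS}\le n^{-3}.\qquad∎$$

## Appendix E. Proof of Theorem 6

Let $Y^0$ have $r$ clusters of size $K$. For each node $i$, obtain $Y^i$ by moving $i$ to the next cluster in cyclic order. These $n$ partitions are distinct and balanced.

We choose a prior on $(\mu,\nu)$ under which $\Delta\ge\Delta_0$ with probability at least $0.9$. Let $\mathbb P_i$ be the law of the data under $Y^i$, averaged over the prior. We will show that
$$D(\mathbb P_i\,\|\,\mathbb P_0)\le\tfrac18\log n\qquad\text{for all }i,\tag{15}$$
where $D(\cdot\|\cdot)$ is the KL divergence. Fano's inequality then gives an average error of at least $3/4$. Discarding the pairs with $\Delta<\Delta_0$ leaves an error of at least $1/2$.

Suppose first that the first term of (5) is the largest. Take $\nu=(\frac12,\frac12)$ and $\mu=(\frac{1+\theta}2,\frac{1-\theta}2)$, with $\theta^2=3\Delta_0$. Since $Y^i$ and $Y^0$ differ on fewer than $2K$ pairs, the divergence is $O(K\Delta_0)$, and (15) holds.

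In the remaining cases $m\ge n\log n$, and we use the following construction.

### E.1 A Poisson Construction

Let $m'=\lfloor(m-1)/2\rfloor$, and fix parameters $\theta\le1/2$, $\tau\le1/m$ and $\phi\le M/(2m)$. Independently, each $a\in[m']$ is a *decoy* with probability $\phi$, and otherwise receives a uniform sign $s_a$.

Each pair of nodes $e$ receives an independent Poisson number of points of each type $(a,\sigma)$, where $\sigma=\pm1$. The mean is $n^{-2}$ if $a$ is a decoy, and $\tau(1+\theta\sigma s_aY_e)$ otherwise. If $e$ receives exactly one point in total, its label is the type of that point. Otherwise its label is blank.

The total mean $\Lambda$ on a pair does not depend on $Y_e$. So each non-blank label has probability $e^{-\Lambda}$ times its mean, and $\nu/2\le\mu\le3\nu/2$. With probability at least $0.9$, there are at most $5n^2$ decoys and at least $m'/4$ other indices. In that event $\Lambda\le11$ and
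$$\Delta\ge c_1m\tau\theta^2$$
for a universal constant $c_1$.

We reveal all the Poisson counts, which can only increase the divergence. Under the prior they are independent across $a$. If $P_i$ denotes their law for one index, then
$$D(\mathbb P_i\,\|\,\mathbb P_0)\le m\,\chi^2(P_i\,\|\,P_0).$$

For $b=(b_e)$, let $\mathsf R_b$ be the law under which both counts on each pair $e$ are independent Poisson variables with mean $b_e$. A scalar subscript means that $b$ is constant. Then
$$P_i=\phi\,\mathsf R_{n^{-2}}+(1-\phi)\,U_i\,\mathsf R_\tau,\qquad U_i=\frac12\sum_{s=\pm1}\ \prod_{\text{points }(e,\sigma)}(1+\theta\sigma sY^i_e).$$
The Poisson generating function gives
$$\mathbb E_{\mathsf R_b}U_iU_j=\cosh\Big(2\theta^2\sum_eb_eY^i_eY^j_e\Big).$$

The partitions $Y^i$ and $Y^0$ share at most $nK/2$ in-cluster pairs, and each has at most $K$ others. Also, $\cosh(x+y)-\cosh x\lesssim y(x+y)$ for $x,y\in[0,1]$. With $\bar b=\max_eb_e$, it follows that
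$$\mathbb E_{\mathsf R_b}(U_i-U_0)^2\lesssim\theta^4\bar b^2nK^2\qquad\text{whenever }\theta^2\bar b\,nK\le1.\tag{16}$$

### E.2 The Second Term Is the Largest

Take $\phi=0$, $\tau=1/m$ and $\theta^2=\Delta_0/c_1$. Then
$$\theta^2\tau nK\lesssim c\sqrt{n\log n/m}\le c.$$
Let $k$ be the number of points on the in-cluster pairs of $Y^0$, and let $z=(1-\theta^2)^{-1/2}\le1+\theta^2$. The AM–GM inequality gives $U_0\ge z^{-k}$.

Put $b_e=z\tau$ on these pairs and $b_e=\tau$ on the others. As measures, $z^k\,\mathsf R_\tau\le e^{\theta^2\tau nK}\,\mathsf R_b$. By (16),
$$m\,\chi^2(P_i\,\|\,P_0)\le m\,\mathbb E_{\mathsf R_\tau}\big[z^k(U_i-U_0)^2\big]\lesssim\frac{nK^2\Delta_0^2}m\le c^2\log n.$$
For small $c$, this proves (15).

### E.3 The Third Term Is the Largest

Now $m\ge M\ge nr^2\log n$. Take $\phi=M/(2m)$, $\theta=1/2$ and $\tau=4\Delta_0/(c_1m)$. For small $c$ we have $\tau\le1/m$. We also have $\tau\le n^{-2}$, because
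$$n^2\tau\lesssim c\,(nr^2\log n/m)^{1/4}\le c.$$

Clearly $P_0\ge\phi\,\mathsf R_{n^{-2}}$. Comparing Poisson mass functions,
$$\frac{\mathsf R_\tau^2}{\mathsf R_{n^{-2}}}=\exp\Big(n(n-1)\,n^2\,(n^{-2}-\tau)^2\Big)\,\mathsf R_{n^2\tau^2}\le e\,\mathsf R_{n^2\tau^2}.$$
Applying (16) with $\bar b=n^2\tau^2\le n^{-2}$, we obtain
$$m\,\chi^2(P_i\,\|\,P_0)\lesssim\frac m\phi\,n^5K^2\tau^4\lesssim\frac{n^5K^2\Delta_0^4}{m^2M}\le c^4\log n.$$
This proves (15) in the last case. ∎
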